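# MpSub without the Radius Safeguard, and Second-Order Convergence from Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** MpSub is a derivative-free trust-region method that minimizes a linear model over a subspace spanned by the last accepted step and fresh Gaussian directions. Wang, Yao, and Xie proved that its gradients tend to zero almost surely if the gradient is Lipschitz and a safeguard is added to the radius update. We improve this theorem in two directions. First, we remove the safeguard: the original update drives the gradient to zero for every continuously differentiable objective with a bounded initial level set. Second, we prove second-order convergence, although the method estimates no curvature. For every real-analytic objective and every nonstationary starting point, the safeguarded iterates almost surely either tend to infinity or converge to a point with zero gradient and positive semidefinite Hessian. Saddle points may be degenerate and nonisolated. For objectives with Lipschitz gradient and Hessian, second-order stationarity holds in the limit on almost every safeguarded run with infinitely many successful iterations. An example shows that this proviso cannot be dropped.

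## 1. Introduction

Random-subspace trust-region methods are used when the dimension is large and only function values are available. Their radius limits the step and also sets the scale at which the objective is sampled. MpSub, introduced by Wang, Yao, and Xie [20] for fine-tuning language models, is a simple method of this kind. The main theorem of [20] states that $\|\nabla f(x_k)\|\to0$ almost surely when $f$ is bounded below and has a Lipschitz gradient.

That theorem leaves two questions. It concerns a modified algorithm, in which the radius $\Delta_k$ may grow only if the model gradient satisfies $\|g_k\|\ge\kappa\Delta_k$, while the algorithm stated and tested in [20] has no such safeguard. It also allows convergence to a saddle point.

A comparison between the model gradient and the radius is standard for probabilistic models [2, 6] and derivative-free subspace methods [3, 7, 9]. Chaudhry and Scheinberg [5] explain its role in controlling gradient accuracy. Without it, an inaccurate model with a tiny gradient can produce successful iterations with almost no decrease. The second-order results in this literature use quadratic models [2, 4].

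Saddle avoidance without curvature estimates is known under persistent noise [16], under random initialization [10, 13, 15], and for several stochastic gradient schemes [8, 17]. Zeroth-order complexity bounds are available with added perturbations [18] or with step lengths set from the target accuracy [14]. In these works the step sizes are prescribed or eventually constant. The closest work to ours is that of Glasmachers [12], who shows that the (1+1) evolution strategy, whose step size keeps adapting, passes the saddle point of a nonsingular quadratic. We borrow his use of scale invariance and of drift in the logarithm of the step size. In MpSub, however, the trial point is not a Gaussian sample. It depends on the momentum and on finite differences, whose errors may dominate the gradient near a saddle point.

We answer both questions for a fixed deterministic objective. With the safeguard, uniform continuity of the gradient suffices for the conclusion of [20] (Theorem 3.8). Without it, the conclusion holds for every $C^1$ objective with a bounded initial level set (Theorem 3.10). Theorems 3.16 and 3.17 give second-order convergence, and the latter covers both radius updates. Section 4 examines the one way in which the safeguarded method can fail to reach second-order stationarity. All results are asymptotic, and no complexity bound is claimed.

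## 2. MpSub

We recall the method of [20] for minimizing $f:\mathbb R^n\to\mathbb R$. Its parameters are $p\ge2$, $\gamma_1\in(0,1)$, $\gamma_2>1$, $\eta\in(0,1)$, $0<\Delta_0\le\Delta_{\max}<\infty$, and $\kappa\ge0$. As in the analysis of [20], the minimum radius is zero. The *state* is $S_k=(x_k,m_k,\Delta_k)$, and the method starts with $m_0=0$. Norms are Euclidean or spectral.

### 2.1. Subspace construction

The *draw* at iteration $k$ consists of fresh independent vectors $\xi_{k,1},\dots,\xi_{k,p}\sim\mathcal N(0,I/n)$. The frame $D_k=[d_1,\dots,d_p]$ has columns $d_i=\xi_{k,i}$, except that $d_1=m_k/\|m_k\|$ when $m_k\ne0$. The variables

$$\beta_k=1+\sum_{i=1}^p\|\xi_{k,i}\|$$

are independent and identically distributed, have finite moments of all orders, and satisfy $\|D_k\|\le\sum_i\|d_i\|\le\beta_k$.

### 2.2. Subspace model and trial step

The model gradient, the step, and the agreement ratio are

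$$g_{k,i}=\frac{f(x_k+\Delta_kd_i)-f(x_k-\Delta_kd_i)}{2\Delta_k},\qquad h_k=-\Delta_k\frac{D_kg_k}{\|g_k\|},\qquad \rho_k=\frac{f(x_k)-f(x_k+h_k)}{\Delta_k\|g_k\|}.$$

In particular, $\|h_k\|\le\beta_k\Delta_k$.

### 2.3. Acceptance and radius update

The step is *accepted* if $g_k\neq0$ and $f(x_k+h_k)<f(x_k)$. Then $x_{k+1}=x_k+h_k$ and $m_{k+1}=h_k$. Otherwise the iterate and the momentum are unchanged.

The iteration is *successful* if $g_k\ne0$, $\rho_k\ge\eta$, and $\|g_k\|\ge\kappa\Delta_k$. Then $\Delta_{k+1}=\min\{\gamma_2\Delta_k,\Delta_{\max}\}$. Otherwise $\Delta_{k+1}=\gamma_1\Delta_k$.

The choice $\kappa=0$ gives the update in the algorithm of [20]. The choice $\kappa>0$ gives the safeguarded update analyzed there.

## 3. Theoretical Analysis

The analysis shows that a small radius recovers near any point that is not first- or second-order stationary, after which the objective decreases by a fixed amount. This can happen only finitely often. The following assumptions are in force only where they are cited.

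**Assumption 3.1.** The function $f$ is bounded below and $\nabla f$ is uniformly continuous.

**Assumption 3.2.** The function $f$ is bounded below, and $\nabla f$ and $\nabla^2f$ are Lipschitz with constants $L,M>0$.

The states form a time-homogeneous Markov chain. Let $\mathcal F_k$ be the history before draw $k$. We use three standard facts.

- **(P1)** Let $B_j$ be events and $\pi>0$. Almost surely, if $\mathbb P(\bigcup_{j\ge k}B_j\mid\mathcal F_k)\ge\pi$ for infinitely many $k$, then infinitely many $B_j$ occur. This follows from Lévy's zero–one law.
- **(P2)** Let $Y_k\ge0$ be $\mathcal F_{k+1}$-measurable. Almost surely, $\sum_k\mathbb E[Y_k\mid\mathcal F_k]<\infty$ implies $\sum_kY_k<\infty$. The converse holds if the $Y_k$ are uniformly bounded.
- **(P3)** Consider a compact set of triples $(x,d_1,\Delta)$ with $\|d_1\|=1$ and $\Delta>0$. Suppose that for each triple some draw gives $g\ne0$ and a trial point satisfying a given open condition. Then the probability of that condition has a positive lower bound on the set. Indeed, the trial point is continuous where $g\ne0$, and the draws have full support.

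### 3.1. Finite differences and random subspaces

Fix $\theta\in(0,1)$ with $\vartheta:=\theta/\gamma_2+(1-\theta)/\gamma_1<1$. Jensen's inequality gives

$$\mu:=\theta\log\gamma_2+(1-\theta)\log\gamma_1>0.$$

At a state with gradient $v=\nabla f(x)$, call the draw *good* if $|v^\top d_2|\ge\alpha\|v\|$ and $\beta\le R$. By rotation invariance we can fix $\alpha>0$ and $R>1$ so that the draw is good with probability at least $\theta$ at every state. The first two lemmas adapt estimates from [20].

**Lemma 3.3 (Good draws).** *Let $f\in C^1$ and $c_0=\alpha(1-\eta)/(4R+2\kappa)$. Suppose that $\Delta\le c_0\|v\|$ and that $\|\nabla f(y)-v\|\le c_0\|v\|$ for $\|y-x\|\le R\Delta$. Then a good draw gives a successful iteration with $\|g\|\ge\alpha\|v\|/2$.*

*Proof.* The entry $g_i$ is the average of $\nabla f(x+t\Delta d_i)^\top d_i$ over $t\in[-1,1]$. Hence

$$\|g-D^\top v\|\le c_0R\|v\|\le(1-\eta)\alpha\|v\|/4.$$

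It follows that $\|g\|\ge\alpha\|v\|/2\ge\kappa\Delta$. Moreover,

$$f(x)-f(x+h)\ge-v^\top h-c_0R\Delta\|v\|\ge\Delta\|g\|-2c_0R\Delta\|v\|\ge\eta\Delta\|g\|.\qquad\square$$

The potential in the next lemma is of the type used in [6].

**Lemma 3.4 (Safeguarded decrease).** *Let $\kappa>0$, $\nu=\eta\kappa/(2\gamma_2^2)$, and $\Phi_k=f(x_k)+\nu\Delta_k^2$. Then $\Phi_k-\Phi_{k+1}\ge\nu(1-\gamma_1^2)\Delta_k^2$ for all $k$, and $\Phi_k-\Phi_{k+1}\ge\eta\Delta_k\|g_k\|/2$ on successful iterations. Consequently,*

$$\sum_k\Delta_k^2\le\frac{\Phi_0-\inf_kf(x_k)}{\nu(1-\gamma_1^2)}.$$

*Proof.* On a successful iteration, $f$ falls by at least $\eta\Delta_k\|g_k\|\ge\eta\kappa\Delta_k^2$, and $\nu\Delta^2$ rises by at most $\eta\kappa\Delta_k^2/2$. On any other iteration, $f$ does not rise and the radius is multiplied by $\gamma_1$. $\square$

### 3.2. Recovery of the radius

Write $X^r$ for the closed $r$-neighborhood of $X\subset\mathbb R^n$.

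**Definition 3.5.** Let $X$ be a Borel set of points and $\mathcal A$ a Borel set of states. The pair $(X,\mathcal A)$ is *repelling* if there are $r,\delta_0,\pi,C>0$, $a\in(0,1]$, and $N\in\mathbb N$ such that the chain started at any $(x,m,\Delta)\in\mathcal A$ with $x\in X^r$ and $\Delta\le\delta_0$ satisfies:

- **(R1)** $\mathbb E\log(\Delta_\tau/\Delta)\ge\mu$ for some stopping time $1\le\tau\le N$;
- **(R2)** $\mathbb P(f(x_1)\le f(x)-\Delta^2)\ge\pi$;
- **(R3)** $\mathbb P(S_1\notin\mathcal A)\le C\Delta^a$.

**Lemma 3.6 (Finitely many visits).** *If $(X,\mathcal A)$ is repelling, there is $\delta>0$ with the following property. Almost surely on $\{\inf_kf(x_k)>-\infty\}$, only finitely many $k$ satisfy $S_k\in\mathcal A$, $x_k\in X$, and $\Delta_k\le\delta$.*

*Proof.* Take $\delta$ with $\gamma_2^N\delta\le\min\{\delta_0,1\}$, and start the chain at a state with the three listed properties. Let $T$ be the first $k$ with $S_k\notin\mathcal A$ or $\|x_k-x_0\|>r$.

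Concatenate stopping times from (R1) to obtain $0=\sigma_0<\sigma_1<\cdots$, ending at the first index $J$ with $\sigma_J\ge T$ or $\Delta_{\sigma_J}>\delta$. The stopping rules can be chosen measurably in the state, by taking the optimal ones given by backward induction. All radii up to time $\sigma_J$ are at most $\gamma_2^N\delta$. Summing (R1) gives

$$\mu\,\mathbb E\min\{J,\ell\}\le\log(\gamma_2^N\delta/\Delta_0)\qquad\text{for all }\ell,$$

so $J<\infty$ almost surely.

On $\{j<J\}$, Jensen's inequality gives $\mathbb E[\Delta_{\sigma_{j+1}}^a\mid\mathcal F_{\sigma_j}]\ge e^{a\mu}\Delta_{\sigma_j}^a$. Telescoping yields

$$(e^{a\mu}-1)\,\mathbb E\sum_{j<J}\Delta_{\sigma_j}^a\le(\gamma_2^N\delta)^a.$$

Each stage has at most $N$ iterations, so $\mathbb E\sum_{k<\sigma_J}\Delta_k^a\le C'\delta^a$, with $C'$ independent of $\delta$ and of the initial state. By (R3), Markov's inequality, and $\|h_k\|\le\beta_k\Delta_k\le\beta_k\Delta_k^a$,

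$$\mathbb P(T\le\sigma_J)\le\bigl(C+r^{-1}\mathbb E\beta_0\bigr)C'\delta^a.$$

Choose $\delta$ so that this is at most $1/2$. On $\{T>\sigma_J\}$, property (R2) applies at time $\sigma_J$, when the radius exceeds $\delta$.

Thus each visit is followed, with conditional probability at least $\pi/2$, by an iteration that lowers $f$ by at least $\delta^2$. By (P1), infinitely many visits force $f(x_k)\to-\infty$. $\square$

**Lemma 3.7 (Nonstationary points).** *Suppose that $\|\nabla f\|\ge\varepsilon>0$ on $X$ and that $\nabla f$ is uniformly continuous on $X^1$. Then $X$, paired with the set of all states, is repelling.*

*Proof.* Choose $r<1/2$ with $\|\nabla f\|\ge\varepsilon/2$ on $X^r$. For small $\delta_0$, Lemma 3.3 applies at all states in question and the cap $\Delta_{\max}$ is inactive. This gives (R1) with $\tau=1$. A good draw lowers $f$ by at least $\eta\alpha\varepsilon\Delta/4$, which exceeds $\Delta^2$ for small $\delta_0$. This gives (R2), and (R3) is trivial. $\square$

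### 3.3. Global convergence

We will use the following observation. If, for each $\delta>0$, only finitely many successful iterations have $\Delta_k\ge\delta$, then $\Delta_k\to0$. Indeed, $\limsup_k\Delta_k\le\gamma_2\delta$ for each $\delta$.

**Theorem 3.8 (Uniformly continuous gradients).** *Let Assumption 3.1 hold. If $\kappa>0$, then $\|\nabla f(x_k)\|\to0$ almost surely. If $\kappa=0$, then $\liminf_k\|\nabla f(x_k)\|=0$ almost surely.*

*Proof.* By Lemmas 3.6 and 3.7, the gradient tends to zero almost surely on $\{\Delta_k\to0\}$. For $\kappa>0$, Lemma 3.4 finishes the proof.

Let $\kappa=0$ and fix $\varepsilon,\delta>0$. Choose $r>0$ so that $\nabla f$ changes by at most $\varepsilon/4$ over distances up to $2r\Delta_{\max}$. When $m\ne0$, the entry $g_1$ is determined by the state. For a small $s>0$, consider states with

$$m\neq0,\qquad\|v\|\ge\varepsilon,\qquad\Delta\ge\delta,\qquad|g_1|\le s\varepsilon.$$

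With a fixed positive probability, $\bigl\|d_2+rv/\|v\|\bigr\|\le s$ and $\|d_i\|\le s$ for $i\ge3$. Then $g_2\le-r\|v\|/2$ and $|g_i|\le2s\|v\|$ for $i\ne2$. Hence $h/\Delta=-rv/\|v\|+O(s)$, and for small $s$ the objective falls by at least $r\delta\varepsilon/2$. By (P1), such states occur finitely often.

A successful iteration with $\Delta\ge\delta$ and $|g_1|>s\varepsilon$ lowers $f$ by at least $\eta\delta s\varepsilon$, so these also occur finitely often. At most one successful iteration has $m=0$. Therefore, almost surely, if $\|\nabla f(x_k)\|\ge\varepsilon$ for all large $k$, then $\Delta_k\to0$. By the first paragraph, this event has probability zero. $\square$

To obtain the full limit without the safeguard, we use probes that reach a lower level set. The use of full support in this way goes back to random search [19]. The difficulty here is that the momentum may dominate the model, and that central differences cannot detect a set placed symmetrically about the iterate.

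Let $\mathcal L=\{x:f(x)\le f(x_0)\}$ and $f_\infty=\lim_kf(x_k)$.

**Lemma 3.9 (The radius without the safeguard).** *Let $\kappa=0$ and $f\in C^1$, and suppose $\mathcal L$ is bounded. Almost surely, at least one of the following holds:*

1. *$f_\infty=\min f$;*
2. *$\Delta_k\to0$;*
3. *there is a stationary point $z$ with $\min\{\Delta_k,\|x_k-z\|\}\to0$.*

*Proof.* For $\min f<c\le f(x_0)$, the set $U_c=\{f<c\}$ is nonempty, open, and bounded. Call $x$ *$c$-balanced* if $f(2x-y)=f(y)$ for all $y\in U_c$. Such a point is a center of symmetry of $U_c$, and it is also balanced at all lower levels. A nonempty bounded set has at most one center. Hence at most one point is balanced at any level. Denote it by $z$ if it exists.

If $x$ is not $c$-balanced, then, after possibly exchanging $y$ and $2x-y$,

$$f(y)<f(2x-y)\quad\text{for some }y\in U_c.\tag{3.1}$$

*Step 1: unbalanced points.* Fix $c$, $\delta>0$, and a compact set $\mathcal K\subset\mathcal L$ with no $c$-balanced point. For $x\in\mathcal K$ and $\Delta\in[\delta,\Delta_{\max}]$, choose $y$ as in (3.1) and consider the draw

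$$d_2=(y-x)/\Delta,\qquad d_i=0\quad(i\ge3).\tag{3.2}$$

Then $g_2<0$. If $g_1$ is replaced by zero, the trial point is $y$, whatever the unit vector $d_1$ is. Treating $g_1$ as a free variable, continuity and compactness give $\varepsilon,\pi>0$ such that the trial point lies in $U_c$ with probability at least $\pi$ whenever $x\in\mathcal K$, $\Delta\ge\delta$, $m\ne0$, and $|g_1|\le\varepsilon$.

On $\{f_\infty\ge c\}$, no trial point lies in $U_c$. Also, a success with $\Delta\ge\delta$ and $|g_1|>\varepsilon$ lowers $f$ by at least $\eta\delta\varepsilon$. By (P1), the following holds almost surely on this event:

> $(*)$ All but finitely many iterations with $x_k\in\mathcal K$, $\Delta_k\ge\delta$, and $m_k\ne0$ are unsuccessful and have $|g_{k,1}|>\varepsilon$.

We use $(*)$ for countably many choices: $c$ is rational or equals $f(z)$, $\delta$ is rational, and $\mathcal K$ is $\mathcal L$ or $\{x\in\mathcal L:\|x-z\|\ge\delta\}$.

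Suppose alternatives 1 and 2 fail. Then, for some $\delta>0$, infinitely many successful iterations have radius at least $\delta$. In particular, $m_k\ne0$ for large $k$. By $(*)$, the point $z$ exists, it is $c$-balanced for every rational $c\in(\min f,f_\infty)$, and those iterates converge to $z$. Hence $f_\infty=f(z)$, and $z$ is balanced at level $f(z)$.

Moreover, $\nabla f(z)=0$. Otherwise $y=z-t\nabla f(z)$ would satisfy $f(y)<f(z)<f(2z-y)$ for small $t>0$. From now on, let $U=U_{f(z)}$.

*Step 2: passage to smaller radii.* For $0<t\le1/5$ and $0<a<b$, let $\mathcal B(t,a,b)$ be the set of states with

$$m\ne0,\qquad x\in\mathcal L,\qquad\Delta\in[a,b],\qquad\|x-z\|\ge t\Delta.$$

Suppose this set is visited infinitely often. By $(*)$, all late visits are unsuccessful and have $|g_1|\ge\varepsilon$ for a fixed $\varepsilon>0$.

At such a state, take $d_i=0$ for $i\ge3$, and either $d_2=0$ or $d_2=d_1$. The two trial points are

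$$x-\operatorname{sign}(g_1)\Delta d_1\qquad\text{and}\qquad x-\sqrt2\operatorname{sign}(g_1)\Delta d_1.$$

They are more than $2\Delta/5$ apart, so one is more than $\Delta/5$ from $z$. By (P3) and (P1), infinitely many visits have a trial point that far from $z$. Whether or not it is accepted, the next state lies in $\mathcal B(t,\gamma_1a,\gamma_1b)$.

If alternative 3 also fails, then $\mathcal B(t,a,\Delta_{\max})$ is visited infinitely often for some rational $t$ and $a$. By induction, so is $\mathcal B(t,\gamma_1^\ell a,\gamma_1^\ell\Delta_{\max})$ for every $\ell$, almost surely.

*Step 3: small radii.* We claim that, for fixed $t$ and all sufficiently small $\Delta$, every state with $m\ne0$, $x\in\mathcal L$, and $\|x-z\|\ge t\Delta$ admits a draw with trial point in $U$.

If not, take counterexamples with $\Delta^j\to0$ and $x^j\to\bar x$. For $y\in U$, the draw (3.2) gives

$$g_2=\frac{f(y)-f(2x^j-y)}{2\Delta^j},\qquad x^j+h=x^j-\frac{\Delta^jg_1d_1+g_2(y-x^j)}{(g_1^2+g_2^2)^{1/2}}.$$

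It suffices to choose $y$ so that $g_2<0$ for large $j$ and $g_1/g_2\to0$, because the trial points then converge to $y$.

If $\bar x\ne z$, choose $y$ from (3.1) for $\bar x$. Then $g_2\to-\infty$, while $g_1$ is bounded.

If $\bar x=z$, then $g_1\to0$ because $\nabla f(z)=0$. Pass to a subsequence on which $(x^j-z)/\|x^j-z\|\to e$. A ray from a point of $U$ in direction $-e$ leaves $U$, so some $y\in U$ has $\nabla f(y)^\top e<0$. For large $j$, balance gives $f(2x^j-y)=f(y-2(x^j-z))$. Therefore

$$g_2=\bigl(\nabla f(y)^\top e+o(1)\bigr)\frac{\|x^j-z\|}{\Delta^j}\le\frac t2\nabla f(y)^\top e<0.$$

This proves the claim.

By Step 2, (P3), and (P1), some trial point now lies in $U$ almost surely. This contradicts $f_\infty=f(z)$. $\square$

**Theorem 3.10 (Global convergence without the safeguard).** *Let $\kappa=0$ and $f\in C^1$, and suppose $\mathcal L$ is bounded. Then $\|\nabla f(x_k)\|\to0$ almost surely.*

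*Proof.* In alternative 1 of Lemma 3.9, every accumulation point is a global minimizer. In the other alternatives, the radius tends to zero along any infinite sequence of visits to the compact set $\{x\in\mathcal L:\|\nabla f(x)\|\ge\varepsilon\}$. By Lemmas 3.6 and 3.7, this set is visited finitely often, for each rational $\varepsilon>0$. $\square$

### 3.4. Negative curvature

Throughout this subsection, $\kappa\ge0$ is arbitrary. We first show that one long Gaussian direction can turn the step toward negative curvature, whatever the momentum is.

**Lemma 3.11 (A long probe).** *Let $H$ be symmetric with a negative eigenvalue, let $G$ be a nonconstant polynomial, and let $\Lambda>0$. There is a bounded set $\Omega$ of draws, of positive probability, with the following property. For every draw in $\Omega$, every momentum, and every $g$ with $\max_i|g_i-G(d_i)|\le1$, we have $g\ne0$, and $u=-Dg/\|g\|$ satisfies*

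$$u^\top Hu<-\Lambda(1+\|u\|).\tag{3.3}$$

*For $g=D^\top v$, the probability of (3.3) has a positive lower bound independent of $v\ne0$ and of the momentum.*

*Proof.* Choose a unit vector $e$ with $e^\top He<0$ at which the leading homogeneous part of $G$ is nonzero. Let $\Omega$ be the set where $\|\xi_2-Te\|\le1$ and $\|\xi_i\|\le1$ for $i\ne2$. As $T\to\infty$, we have $|g_2|\to\infty$ uniformly on $\Omega$, while the other entries stay bounded. Thus $u=\pm Te+o(T)$ uniformly, which gives (3.3) for large $T$.

For the last assertion, normalize $\|v\|=1$. Since $\Omega$ is bounded, the set constructed for $G(d)=v^\top d$ also works for all nearby unit vectors. Finitely many such neighborhoods cover the sphere. $\square$

**Lemma 3.12 (Quadratic objectives).** *Apply the method with $\Delta_{\max}=\infty$ to $q(y)=w^\top y+\frac12y^\top Hy$, where $H$ has a negative eigenvalue.*

*(a) From any state with $\nabla q\ne0$, almost surely $g\ne0$, $\|g\|\ne\kappa\Delta$, and $\rho\notin\{0,\eta\}$.*

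*(b) There are $b\ge1$ and $c>0$ such that $\|\nabla q\|\ge c$ on $\{q\le-b\}$.*

*(c) For any random initial state with $q(y_0)\le-b$ and $\Delta_0\in[\gamma_1,\gamma_2]$, the supremum of $\mathbb E\log\Delta_\tau$ over bounded stopping times is infinite.*

*Proof.* (a) Central differences are exact, so $g=D^\top v$ and $\rho=1-h^\top Hh/(2\Delta\|g\|)$. Fix all directions except $d_2=te$, where $t>0$ and $\|e\|=1$. For almost every $e$, both $v^\top e$ and $e^\top He$ are nonzero. Then $\|g\|$ and $\rho$ are analytic in $t$ and unbounded as $t\to\infty$. Each takes any given value only on a null set.

(b) If $q$ has no stationary point, then $\|\nabla q\|\ge\operatorname{dist}(w,\operatorname{range}H)>0$ everywhere. Otherwise, let $q_*$ be its stationary value and $\lambda'$ the smallest modulus of a negative eigenvalue. Diagonalization gives $\|\nabla q\|^2\ge2\lambda'(q_*-q)$, which proves (b).

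(c) By monotonicity, $\|\nabla q(y_k)\|\ge c$ for all $k$. Put $K=\max\{1,R\|H\|\}/c_0$. By Lemma 3.3, a good draw is successful whenever $\|v\|\ge K\Delta$. Separating the cases $\Delta_k\le c/K$ and $\Delta_k>c/K$ gives

$$\mathbb E[\Delta_{k+1}^{-1}\mid\mathcal F_k]\le\vartheta\Delta_k^{-1}+K/(c\gamma_1).$$

Thus $C_1:=\sup_k\mathbb E\Delta_k^{-1}<\infty$. By Fatou's lemma, $\limsup_k\Delta_k>0$ almost surely.

Fix $\delta>0$ and $B>1$. Choose $\ell$ with $\gamma_1\gamma_2^\ell\delta>B$, and put $V=KB+\ell R\|H\|B$. From a state with $\|v\|\ge V$ and $\Delta\ge\gamma_1\delta$, any $\ell$ consecutive good draws take the radius above $B$ at some time. Indeed, until that happens, each step changes the gradient by at most $R\|H\|B$, so each iteration is successful.

Now consider a state with $\|v\|<V$ and $\Delta\ge\delta$. With probability bounded below, $u=h/\Delta$ satisfies (3.3) with $\Lambda=2V/\delta$. The step is then accepted, because $v^\top h\le0$ and $h^\top Hh<0$. Also $\|Hu\|>\Lambda$, so the new gradient has norm at least $\delta\Lambda-V=V$. The new radius is at least $\gamma_1\delta$.

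Hence, from every state with radius at least $\delta$, the radius later exceeds $B$ with probability bounded below. By (P1), the first time $\tau_B$ with $\Delta_k>B$ is finite almost surely. Since $(\log\Delta)^2\le1/\Delta$ for $\Delta\le1$, the Cauchy–Schwarz inequality gives

$$\mathbb E\log\Delta_{\min\{\tau_B,N\}}\ge\mathbb P(\tau_B\le N)\log B-\sqrt{C_1\mathbb P(\tau_B>N)}.$$

Let $N\to\infty$ and then $B\to\infty$. $\square$

A failed attempt at a long probe costs at most a factor $\gamma_1$ in the radius. By Lemma 3.12, an attempt that works can bring an arbitrarily large gain. The next result transfers this comparison to general objectives.

**Proposition 3.13 (Drift near negative curvature).** *Let $f\in C^2$ and $r>0$. Suppose every sequence of states $(x^j,m^j,\Delta^j)\in\mathcal A$ with $x^j\in X^r$ and $\Delta^j\to0$ has a subsequence along which, locally uniformly in $d$,*

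$$\nabla^2f(x^j+\Delta^jd)\to H,\qquad c_j\bigl(f(x^j+\Delta^jd)-f(x^j-\Delta^jd)\bigr)\to G(d),\tag{3.4}$$

*where $H$ is a constant matrix with a negative eigenvalue, $c_j>0$, and $G$ is a nonconstant polynomial. Then (R1) and (R2) hold for some $\delta_0$, $\pi$, and $N$.*

*Proof.* Otherwise there are states with $\Delta^j\le1/j$ that violate (R1) with $N=j$ or (R2) with $\pi=1/j$. Pass to a subsequence satisfying (3.4) on which the momenta are all zero or have convergent directions. Put $w_j=\nabla f(x^j)/\Delta^j$.

If $\|w_j\|\to\infty$ along a subsequence, Lemma 3.3 gives both properties for large $j$, with $\tau=1$ and $\pi=\theta$. We may therefore assume $w_j\to w$. Then

$$f_j(y):=\frac{f(x^j+\Delta^jy)-f(x^j)}{(\Delta^j)^2}\longrightarrow q(y)=w^\top y+\tfrac12y^\top Hy$$

locally uniformly. This rescaling divides both the model gradient and the radius by $\Delta^j$, and it preserves $\rho$. The rescaled run is therefore the method applied to $f_j$ from the origin, with radius $1$, the same $\kappa$, and a cap tending to infinity. Use the same draws for all $j$.

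Take $b$ from Lemma 3.12, and take $\Omega$ from Lemma 3.11 with $\Lambda=2\max\{\|w\|,b\}$. If the first draw lies in $\Omega$, then by (3.4) the first rescaled trial points converge to a vector $u$ satisfying (3.3). Hence $q(u)<-b\le-1$. For large $j$, the step is accepted and lowers $f$ by more than $(\Delta^j)^2$. In particular, (R2) holds for large $j$ with $\pi=\mathbb P(\Omega)/2$.

Almost surely on $\Omega$, the rescaled radius after this step is eventually independent of $j$. If $w\ne0$, this follows from Lemma 3.12(a). If $w=0$, the rescaled model gradients tend to zero and $\rho\to\infty$. The radius is then eventually $\gamma_1$ if $\kappa>0$, and $\gamma_2$ if $\kappa=0$.

On $\Omega$, continue from the limiting state with objective $q$. This run stays in $\{q\le-b\}$, has nonzero momentum, and almost surely has no tie in any test. By induction, for each fixed $k$, the $k$th rescaled states converge to its $k$th state, and the radii agree for large $j$.

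Set $\tau=1$ off $\Omega$. On $\Omega$, use Lemma 3.12(c) to choose a bounded stopping time $\tau\ge1$ for which the limiting run satisfies

$$\mathbb E[\mathbf 1_\Omega\log\Delta_\tau]>\mu+\log(1/\gamma_1).$$

This defines a stopping time of the draws that does not depend on $j$. Off $\Omega$, the rescaled radius at time $\tau$ is at least $\gamma_1$. Bounded convergence on $\Omega$ now gives (R1) for all large $j$, a contradiction. $\square$

It remains to find sets of states that satisfy (3.4) and are hard to leave. Call a state *regular* if $\|\nabla f(x)\|\ge\Delta^{3/2}$.

**Lemma 3.14 (Regular states).** *Let Assumption 3.2 hold and let $\lambda>0$. The set $X=\{x:\lambda_{\min}(\nabla^2f(x))\le-2\lambda\}$, paired with the regular states, is repelling.*

*Proof.* Take $r=\lambda/M$, so that $\lambda_{\min}(\nabla^2f)\le-\lambda$ on $X^r$. Taylor's theorem gives

$$\left|\frac{f(x+\Delta d)-f(x-\Delta d)}{2\Delta}-v^\top d\right|\le\frac M6\Delta^2\|d\|^3.\tag{3.5}$$

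At a regular state, the right side divided by $\|v\|$ is at most $M\Delta^{1/2}\|d\|^3/6$. The Hessians are bounded and Lipschitz, and the unit vectors $v/\|v\|$ have convergent subsequences. Hence (3.4) holds along a subsequence, with $G$ linear. Only (R3) remains.

Consider a regular state with $x\in X^r$ and $\Delta\le1$. Rejection preserves regularity, so suppose the step is accepted and the next state is not regular. Let $e$ be a unit eigenvector of $\nabla^2f(x)$ with eigenvalue $-\lambda_1\le-\lambda$. Expanding $e^\top\nabla f(x+h)$ gives

$$|e^\top v-\lambda_1e^\top h|\le(\gamma_2\Delta)^{3/2}+\tfrac M2\beta^2\Delta^2.$$

Put $w=v/\|v\|$ and $b=D^\top w$, which is nonzero almost surely. By (3.5),

$$\left\|\frac h\Delta+\frac{Db}{\|b\|}\right\|\le2\beta\,\frac{\|g-D^\top v\|}{\|v\|\,\|b\|}\le\frac{M\Delta^{1/2}\beta^4}{3\|b\|}.$$

Let $\zeta=-e^\top v/(\lambda_1\Delta)$, which is determined by the state. Since $\|b\|\le\beta$, the last two displays imply

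$$\bigl|e^\top Db-\zeta\|b\|\bigr|\le C_2\Delta^{1/2}\beta^4.$$

Here and below, the constants do not depend on the state. Since $|e^\top Db|\le\beta^2$, the quantity $P=(e^\top Db)^2-\zeta^2\|b\|^2$ satisfies $|P|\le C_3\Delta^{1/2}\beta^8$. Therefore

$$\beta^8>\Delta^{-1/4}\qquad\text{or}\qquad|P|\le C_3\Delta^{1/4}.$$

The first event has probability $O(\Delta^{1/4})$ by Markov's inequality.

For the second, choose a unit vector $u$ with $|u^\top e|,|u^\top w|\ge1/\sqrt2$, by bisecting the smaller angle between $w$ and $\pm e$. Condition on the entire draw except the Gaussian coordinate $t=u^\top d_2$. Since $e^\top Db=\sum_i(e^\top d_i)(w^\top d_i)$, the quantity $P$ is a quartic in $t$ with leading coefficient at least $1/4$. If $|P|\le s$, then $t$ lies within $(4s)^{1/4}$ of one of its four complex roots. The density of $t$ is bounded, so the second event has probability $O(\Delta^{1/16})$. This proves (R3) with $a=1/16$. $\square$

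For analytic objectives, no lower bound on the gradient is needed. Call $x$ a *center* of $f$ if $f(x+y)=f(x-y)$ for all $y$. Every center is stationary.

**Lemma 3.15 (Analytic objectives).** *Let $f$ be real analytic on $\mathbb R^n$, and let $\mathcal A$ be the set of states whose iterate is not a center.*

*(a) The chain started in $\mathcal A$ stays in $\mathcal A$ almost surely.*

*(b) If $X$ is compact and $\lambda_{\min}(\nabla^2f)<0$ on $X$, then $(X,\mathcal A)$ is repelling.*

*Proof.* (a) The periods of $f$ form a closed subgroup of $\mathbb R^n$, hence the sum of a subspace $V$ and a discrete group. If $z$ and $z'$ are centers, then $2(z-z')$ is a period. Translation by $V$ preserves centers. The centers therefore form a countable union of cosets of $V$. If $x$ is not a center, each of these cosets lies in a hyperplane that misses $x$.

It suffices to show that $w^\top Dg/\|g\|=c$ has probability zero for fixed $\|w\|=1$ and $c\ne0$. Fix all directions except $d_2=d$, and write $g_2=\varphi(d)$. The function $\varphi$ is analytic, vanishes at $0$, and is not identically zero. The equation implies

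$$\bigl(A+\varphi(d)\,w^\top d\bigr)^2=c^2\bigl(B+\varphi(d)^2\bigr),$$

where $A$ and $B$ do not depend on $d$. If this holds on a set of positive measure, it holds identically. Setting $d=0$ gives $A^2=c^2B$. Cancelling the nonzero analytic factor $\varphi$ leaves

$$2A\,w^\top d+\varphi(d)\bigl((w^\top d)^2-c^2\bigr)\equiv0.$$

Setting $d=cw$ gives $A=0$. Then $\varphi\equiv0$, a contradiction.

(b) Part (a) gives (R3). Choose $r$ with $\lambda_{\min}(\nabla^2f)<0$ on $X^r$. Consider states in $\mathcal A$ with $x^j\to\bar x\in X^r$ and $\Delta^j\to0$. The first limit in (3.4) is immediate. For the second, we use the ideal of Taylor coefficients, a device known from the theory of Bautin ideals [11].

Write

$$F(x,y)=f(x+y)-f(x-y)=\sum_\iota a_\iota(x)y^\iota,$$

where $\iota$ ranges over multi-indices. The ring of analytic germs at $(\bar x,0)$ is local and Noetherian. Hence the ideal $I$ generated by all the $a_\iota$ is generated by those with $|\iota|\le\ell$, for some $\ell$. If $\mathfrak m$ is the maximal ideal, then $F\in I+\mathfrak m^N$ for every $N$. Krull's intersection theorem states that $\bigcap_N(I+\mathfrak m^N)=I$. Thus

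$$F(x,y)=\sum_{|\iota|\le\ell}a_\iota(x)R_\iota(x,y)$$

near $(\bar x,0)$, with analytic $R_\iota$.

Put $a_*(x)=\max_{|\iota|\le\ell}|a_\iota(x)|$. For large $j$ we have $a_*(x^j)>0$, since otherwise $F(x^j,\cdot)\equiv0$ and $x^j$ would be a center. The representation bounds the $y$-derivatives of $F$ of order $\ell+1$ by a multiple of $a_*(x)$. Taylor's theorem gives, near $(\bar x,0)$,

$$\Bigl|F(x,y)-\sum_{|\iota|\le\ell}a_\iota(x)y^\iota\Bigr|\le C\,a_*(x)\|y\|^{\ell+1}.$$

Define $c_j^{-1}=\max_{|\iota|\le\ell}|a_\iota(x^j)|(\Delta^j)^{|\iota|}$, which is at least $a_*(x^j)(\Delta^j)^\ell$ for large $j$. On bounded sets, $c_jF(x^j,\Delta^jd)$ differs by $O(\Delta^j)$ from an odd polynomial of degree at most $\ell$ whose largest coefficient has modulus one. A subsequence converges to a nonzero odd polynomial, so Proposition 3.13 applies. $\square$

### 3.5. Second-order convergence

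For $\kappa>0$, say that a run *stalls* if $x_k$ converges and, for all large $k$,

$$\|\nabla f(x_k)\|<\Delta_k^{3/2}\qquad\text{and}\qquad\|g_k\|<\kappa\Delta_k.$$

A stalled run has only finitely many successful iterations.

**Theorem 3.16 (Smooth objectives).** *Let $\kappa>0$ and let Assumption 3.2 hold. Almost surely, $\|\nabla f(x_k)\|\to0$, and either the run stalls or*

$$\liminf_{k\to\infty}\lambda_{\min}(\nabla^2f(x_k))\ge0.\tag{3.6}$$

*Proof.* Theorem 3.8 gives the first assertion. By Lemmas 3.4, 3.6, and 3.14, for every $\lambda>0$, only finitely many regular states have $\lambda_{\min}(\nabla^2f(x_k))\le-\lambda$.

Lemma 3.4 also gives $\mathbb E\sum_k\beta_k^6\Delta_k^2<\infty$, so $\beta_k^3\Delta_k\to0$ almost surely. At a state that is not regular, (3.5) yields

$$\|g_k\|/\Delta_k\le\beta_k\Delta_k^{1/2}+M\beta_k^3\Delta_k/6.$$

The right side tends to zero. Hence all late iterations at such states have $\|g_k\|<\kappa\Delta_k$ and contract the radius. A stretch of consecutive such iterations starting at a large index $k$ has path length at most

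$$\sup_{j\ge k}\bigl(\beta_j\Delta_j^{1/2}\bigr)\,\frac{\Delta_k^{1/2}}{1-\gamma_1^{1/2}},$$

which tends to zero as $k\to\infty$.

If infinitely many states are regular, the distance from $x_k$ to the next regular iterate tends to zero. Lipschitz continuity of the Hessian then gives (3.6). If only finitely many are regular, the same estimates show that the run stalls. $\square$

The last theorem has no exceptional event and needs no global Lipschitz constant.

**Theorem 3.17 (Second-order global convergence).** *Let $f$ be real analytic on $\mathbb R^n$. Suppose $x_0$ is not a center of $f$, which holds in particular if $\nabla f(x_0)\ne0$.*

*(a) If $\kappa>0$, then almost surely either $\|x_k\|\to\infty$, or $x_k$ converges to a point $x_*$ with*

$$\nabla f(x_*)=0,\qquad\nabla^2f(x_*)\succeq0.\tag{3.7}$$

*(b) If $\kappa=0$, $p\le n$, and $\mathcal L$ is bounded, then almost surely every accumulation point satisfies (3.7).*

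*Proof.* By Lemma 3.15(a), almost surely no iterate is a center.

(a) Suppose the run has an accumulation point $x_*$. Then $f(x_k)\downarrow f(x_*)$, and $\Delta_k\to0$ by Lemma 3.4. We prove convergence by adapting the argument of [1].

The Łojasiewicz inequality gives $\chi\in[1/2,1)$ and $C>0$ such that $|f-f(x_*)|^\chi\le C\|\nabla f\|$ on an open ball $U\ni x_*$. We may take $U$ with rational center and radius. Put $\Psi_k=\Phi_k-f(x_*)>0$ and $v_k=\nabla f(x_k)$. For large $k$ with $x_k\in U$,

$$\Psi_k^\chi\le C'(\|v_k\|+\Delta_k).$$

The gradient is Lipschitz on $U^1$. By Lemma 3.3, there is $K$ such that a good draw at such an index is successful whenever $\|v_k\|\ge K\Delta_k$. Use the second estimate of Lemma 3.4 in that case and the first otherwise. For every good draw at such an index, this gives

$$\Psi_k-\Psi_{k+1}\ge c\,\Delta_k(\|v_k\|+\Delta_k)$$

with $c>0$. By concavity,

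$$\Psi_k^{1-\chi}-\Psi_{k+1}^{1-\chi}\ge(1-\chi)\Psi_k^{-\chi}(\Psi_k-\Psi_{k+1})\ge c'\Delta_k$$

with $c'>0$. Since $\Psi_k$ is decreasing, the sum of $\Delta_k$ over good draws with $x_k\in U$ is finite.

Apply (P2) in both directions, simultaneously for all rational balls. It gives first $\sum_{k:\,x_k\in U}\Delta_k<\infty$ and then $\sum_{k:\,x_k\in U}\beta_k\Delta_k<\infty$. The steps taken from $U$ thus have finite total length. Since $x_*\in U$ is an accumulation point, the iterates eventually stay in $U$ and converge to $x_*$.

Finally, apply Lemmas 3.6, 3.7, and 3.15 to the compact sets

$$\{\|x\|\le\ell,\ \|\nabla f(x)\|\ge1/\ell\},\qquad\{\|x\|\le\ell,\ \lambda_{\min}(\nabla^2f(x))\le-1/\ell\},\qquad\ell\in\mathbb N.$$

Each is visited finitely often, which proves (3.7).

(b) Theorem 3.10 gives stationarity. Suppose an accumulation point $x_*$ has a negative Hessian eigenvalue. By Lemmas 3.6 and 3.15, there are $r,\delta>0$ such that, for large $k$,

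$$\|x_k-x_*\|\le r\quad\Longrightarrow\quad\Delta_k>\delta.$$

Alternatives 1 and 2 of Lemma 3.9 are then impossible, and alternative 3 must hold with $z=x_*$. For large $k$, the inequality $\Delta_k>\delta$ gives $\Delta_{k+1}>\gamma_1\delta$, and hence $\|x_{k+1}-x_*\|\le r$. By induction, $\Delta_k>\delta$ for all large $k$. Alternative 3 now gives $x_k\to x_*$.

Since $p\le n$, rotation invariance provides $s>0$ with $\mathbb P(\sigma_{\min}(D_k)\ge s\mid\mathcal F_k)\ge1/2$. Choose $\ell$ with $\gamma_1^\ell\Delta_{\max}<\delta$. By (P1), there are infinitely many blocks of $\ell$ consecutive iterations with $\sigma_{\min}(D_k)\ge s$. In a late block, every trial step has length at least $s\delta$ and must be rejected, because $x_k$ converges. The radius then falls below $\delta$, a contradiction. $\square$

The condition on $x_0$ cannot be omitted. If $x_0$ is a center, every central difference vanishes and the method never moves.

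## 4. Stalled Runs

We now examine the alternative in Theorem 3.16. It can be removed when the stationary points are nondegenerate, but not for general smooth objectives.

### 4.1. Nondegenerate stationary points

**Proposition 4.1 (Morse objectives).** *Let $\kappa>0$ and $p<n$, and let Assumption 3.2 hold. Suppose that $\nabla f(x_0)\ne0$ and that the Hessian is nonsingular at every stationary point. Then (3.6) holds almost surely.*

*Proof.* We show that stalling has probability zero. On a stalled run, $\Delta_k$ decays geometrically and $x_k$ tends to a stationary point $x_*$. Nondegeneracy gives $\|x_k-x_*\|=O(\Delta_k^{3/2})$.

The product of the singular values of $D_k$ equals the product of the distances from each column to the span of the preceding columns. Each distance is either $1$ or a scaled chi variable. Since $\|D_k\|\le\beta_k$, the variable $\log\sigma_{\min}(D_k)$ is integrable. Its conditional law depends only on whether $m_k=0$. The Borel–Cantelli lemma gives $\log\sigma_{\min}(D_k)=o(k)$ almost surely.

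An accepted step therefore has length at least $e^{-o(k)}\Delta_k$. For large $k$ this is incompatible with $\|x_k-x_*\|=O(\Delta_k^{3/2})$. Thus a stalled run eventually has $x_k=x_*$.

The stationary points are countable, so fix one. We show by induction that almost surely $x_*\notin x_k+\operatorname{range}D_k$. If $m_k=0$, then $x_k=x_0\ne x_*$, and the span of $p<n$ Gaussian vectors almost surely misses $x_*-x_0$. If $m_k\ne0$, the line $x_k+\mathbb Rm_k$ lies in an earlier search space and misses $x_*$. Hence $x_*-x_k$ is nonzero modulo $m_k$. In this quotient of dimension $n-1$, the span of $p-1$ Gaussian vectors almost surely misses it. $\square$

### 4.2. A smooth counterexample

**Proposition 4.2 (Landing on a saddle point).** *Let $n,p\ge2$, $\kappa\ge0$, $x_0=0$, and $\Delta_0=1$. There is a compactly supported $C^\infty$ function with $\nabla f(x_0)\ne0$ for which, with positive probability, $x_k=x_1$ for all $k\ge1$, $\nabla f(x_1)=0$, and $\lambda_{\min}(\nabla^2f(x_1))=-2$.*

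*Proof.* Let $e_1,e_2$ be the first two coordinate vectors, and write $t(x)=e_1^\top x$. Put

$$c=(-1,\dots,-1,p-1)\in\mathbb R^p,\qquad a_i=e_1+ie_2,\qquad y_*=-\frac1{\|c\|}\sum_{i=1}^pc_ia_i=-\frac{p(p-1)}{2\|c\|}\,e_2.$$

Choose small disjoint balls about $0$, $y_*$, and the points $\pm a_i$, with the balls about $\pm a_i$ missing the hyperplane $\{t=0\}$. Multiply each local formula below by a cutoff with values in $[0,1]$, supported in the corresponding ball, and add the results:

$$f=t\ \text{ near }0,\qquad f=2c_i/t\ \text{ near }a_i,\qquad f=0\ \text{ near }-a_i,\qquad f=-1-t^2\ \text{ near }y_*.$$

Then $f\ge-1$ on $\{t=0\}$.

With positive probability, every $d_i$ in the first frame is close to $a_i$. In that case $g_i=c_i/t(d_i)$, so $t(Dg)=\sum_ic_i=0$. The trial point lies on the hyperplane, close to $y_*$, and is accepted. It has value $-1$, zero gradient, and least Hessian eigenvalue $-2$. Moreover, $f(x_1+y)=f(x_1-y)$ for $\|y\|\le r$, with a fixed $r>0$.

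Consider the independent event that $\gamma_2\gamma_1^{k-1}\|\xi_{k,i}\|\le r$ for all $k\ge1$ and $i\ge2$. Each of these conditions has positive probability, and their failure probabilities are summable, so the event has positive probability. On it, as long as $x_k=x_1$, we have $g_{k,i}=0$ for $i\ge2$. Any trial step is then parallel to the momentum and stays in the hyperplane, where $f\ge-1$. Every later step is therefore rejected. $\square$

Thus the stalling alternative is needed in Theorem 3.16, and analyticity cannot be replaced by $C^\infty$ smoothness in Theorem 3.17(a).

## 5. Conclusion

MpSub with its original radius update is first-order convergent for every $C^1$ objective with a bounded initial level set. On analytic objectives, its linear models also suffice for second-order convergence from every nonstationary starting point, under either update and the conditions of Theorem 3.17.

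The proofs use Gaussian events whose probabilities can be very small in high dimension, so they give no useful iteration bound. Without the safeguard and without a bounded level set, we obtain only the lower limit in Theorem 3.8. Whether the full limit holds there remains open. The resampled minibatches used in the experiments of [20] are also outside the present analysis.
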